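\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\D{{\mathcal D}}
\def\<{\langle}
\def\>{\rangle}
\def\e{\varepsilon}
\def\ga{\gamma}
\def\la{\lambda}
\def\al{\alpha}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}
\title{Chebyshev greedy approximation of individual functions by elliptic dictionaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Weak Chebyshev Greedy Algorithm, with a constant weakness parameter, on individual functions. The dictionary consists of the fundamental solutions of an invertible self-adjoint elliptic operator $A$ of order $s$ on a closed $d$-dimensional manifold. The error is measured in $L_p$, where $1<p\le\infty$ and $s>d(1-1/p)$. For $f$ in the closed convex hull of the dictionary, the error is $o(m^{-s/d})$ if the measure $Af$ is singular, and it has exact order $m^{-s/d}$ otherwise. For absolutely continuous $Af$ we find the asymptotic constant up to a factor independent of $f$. The algorithm is asymptotically near best, uniformly over $f$ with nonsingular $Af$, if and only if $p=\infty$. For $p=\infty$, where the norming functionals are required to annihilate the selected elements, we also prove a Lebesgue-type inequality with a logarithmic factor for H\"older continuous functions.
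\end{abstract}

\section{Introduction}

A theorem on the rate of approximation usually describes the worst case in a class, and a fixed function from that class may be approximated faster. Burusheva and Temlyakov \cite{BT} proved that such an {\it $o$-bound} holds for best $m$-term approximation, and showed by examples that it can fail for greedy algorithms. In this paper we find exactly which functions enjoy the $o$-bound for the Chebyshev greedy algorithm, for a classical family of highly coherent dictionaries. Sections \ref{U} and \ref{L} contain the upper and lower bounds. In Section \ref{C} we compare greedy and best approximation in the uniform norm. In Section \ref{H} we use {\it a posteriori} information to treat subdictionaries in a Hilbert space. We first recall the setting.

Let $X$ be a real Banach space and let $\D\subset X$ be a bounded symmetric set with dense span. Write $A_1^o(\D)$ for the set of sums $\sum c_ig_i$ with $g_i\in\D$ and $\sum|c_i|\le1$, and $A_1(\D)$ for its closure. Let $\sigma_m(f)$ be the distance from $f$ to the set of linear combinations of $m$ elements of $\D$. For $F\in X'$ put $\|F\|_\D:=\sup_{g\in\D}F(g)$. Fix $t\in(0,1]$. The following algorithm is from \cite{T01}; see also \cite{Tbook}, Chapter 6.

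{\bf Weak Chebyshev Greedy Algorithm (WCGA).} Start with $f_0:=f$ and $\Phi_0:=\{0\}$. For $m=0,1,\dots$ do the following.

1). Take $F_m\in X'$ such that $\|F_m\|=1$, $F_m(f_m)=\|f_m\|$ and $F_m=0$ on $\Phi_m$. Take any $\varphi_{m+1}\in\D$ with $F_m(\varphi_{m+1})\ge t\|F_m\|_\D$.

2). Let $G_{m+1}$ be a best approximant to $f$ from $\Phi_{m+1}:=\spn\{\varphi_1,\dots,\varphi_{m+1}\}$.

3). Put $f_{m+1}:=f-G_{m+1}$.

If $f_m=0$, we stop and set all later residuals equal to zero. In a smooth space the norming functional of $f_m$ is unique and automatically vanishes on $\Phi_m$. In other spaces the vanishing is part of our definition, and $F_m$ exists by the Hahn--Banach theorem. In a Hilbert space this is the Weak Orthogonal Greedy Algorithm.

Suppose that $X$ has modulus of smoothness of power type $r\in(1,2]$, and let $r':=r/(r-1)$. It is proved in \cite{BT} that $\sigma_m(f)=o(m^{-1/r'})$ for every $f\in A_1^o(\D)$. On the other hand, there is a dictionary in $\ell_2$ for which the Orthogonal Greedy Algorithm has error of exact order $m^{-1/2}$ on a combination of two dictionary elements. The same paper gives the {\it a posteriori} bound
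\be\label{I1}
\|f_m\|\le C\Big(1+\sum_{k=1}^m(t/v_k)^{r'}\Big)^{-1/r'},\qquad v_k:=\dist(\varphi_k,\Phi_{k-1}),
\ee
for $f\in A_1(\D)$. For a compact dictionary $v_k\to0$, and so (\ref{I1}) gives $o(m^{-1/r'})$. But such dictionaries often have a much better class rate than $m^{-1/r'}$. The question is then whether the algorithm beats the true class rate on an individual function.

We study this question for {\it elliptic dictionaries}. Let $M$ be a closed connected smooth Riemannian manifold of dimension $d$. Let $1<p\le\infty$ and $1/p+1/q=1$. Put $X:=L_p(M)$ for $p<\infty$ and $X:=C(M)$ for $p=\infty$. Let $A$ be a real, self-adjoint, invertible elliptic pseudodifferential operator on $M$, with symbols in $S^s_{1,0}$, where $s>d/q$. Define
$$
\D:=\{\pm g_y:\ y\in M\},\qquad g_y:=A^{-1}\delta_y .
$$
These assumptions are in force throughout the paper. The norms $\|g_y\|$ lie between two positive constants, so normalizing $\D$ would only change $t$. The basic example is $A=(1-\Delta)^{s/2}$, for which the $g_y$ are Mat\'ern kernels.

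The class $A_1(\D)$ consists of the functions $f=A^{-1}\mu$, where $\mu$ is a signed measure of total variation $\|\mu\|\le1$. The class $A_1^o(\D)$ corresponds to purely atomic $\mu$. We denote by $\rho$ the density of the absolutely continuous part of $\mu$, and we set
$$
\ga:=\frac d{sq}\in(0,1),\qquad \|\rho\|_\ga:=\Big(\int_M|\rho|^\ga dx\Big)^{1/\ga}.
$$
We write $\varphi_k=\pm g_{x_k}$ and call the points $x_k$ {\it nodes}. Unless stated otherwise, the positive constants $c,C$ depend only on $M,A,p,t$. For $p=\infty$ every power with exponent $1/p$ is read as $1$. Our main result is the following.

\begin{Theorem}\label{T1}
Let $f=A^{-1}\mu\in A_1(\D)$. Every realization of the WCGA satisfies $\|f_m\|\le C\|\mu\|m^{-s/d}$ for $m\ge1$, and
\begin{align}
\limsup_{m\to\infty}m^{s/d}\|f_m\|&\le C\|\mu\|^{1/p}\|\rho\|_\ga^{1/q},\label{I2}\\
\liminf_{m\to\infty}m^{s/d}\|f_m\|&\ge c\|\rho\|_1^{1/p}\|\rho\|_\ga^{1/q}.\label{I3}
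\end{align}
In particular, $\|f_m\|=o(m^{-s/d})$ if and only if $\mu$ is singular. If $\mu$ is not singular, then every weak limit point of $m^{-1}\sum_{k\le m}\delta_{x_k}$ has a density $n$ with
\be\label{I4}
c\,|\rho|^\ga/\|\rho\|_\ga^\ga\le n\le C\,|\rho|^\ga/\|\rho\|_\ga^\ga .
\ee
\end{Theorem}

We will also see that $\sigma_m(f)$ has exact order $m^{-s/d}$ when $\mu$ is not singular. Thus $m^{-s/d}$ is the class rate, and the WCGA has the $o$-bound for exactly the same functions in $A_1(\D)$ as best approximation does. These include all of $A_1^o(\D)$. The bounds (\ref{I2}) and (\ref{I3}) match if $\mu$ is absolutely continuous or if $p=\infty$. In these cases no rule for choosing among the admissible $\varphi_m$, including the rule of smallest $v_m$ from \cite{BT}, can gain more than a factor $C$ asymptotically.

The next theorem shows that the algorithm compares best with $\sigma_m(f)$ in the space $C(M)$, where bounds based on the modulus of smoothness do not apply.

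\begin{Theorem}\label{T2}
If $p=\infty$, then for every $f\in A_1(\D)$ with nonsingular $Af$ and every realization of the WCGA,
$$
\limsup_{m\to\infty}\|f_m\|/\sigma_m(f)\le C.
$$
If $1<p<\infty$, then for every $L$ there is $f\in A_1(\D)$ with absolutely continuous $Af\ne0$ such that $\liminf\|f_m\|/\sigma_m(f)\ge L$ for all realizations.
\end{Theorem}

For $p=\infty$ we also prove a nonasymptotic comparison, which does not require $f\in A_1(\D)$.

\begin{Theorem}\label{T3}
Let $p=\infty$, $0<\beta<1$ and $\eta>0$. Let $f$ belong to the H\"older space $C^\beta(M)$, and let $n\ge1$ and $\delta>0$ satisfy $\sigma_n(f)\le\delta$. Then for every realization of the WCGA
$$
\|f_m\|\le(1+\eta)\delta\qquad\text{for}\quad m\ge Cn\ln\Big(2+\frac{\|f\|_{C^\beta}}{n^{\beta/d}\,\delta}\Big),
$$
where $C$ depends only on $M,A,t,\beta,\eta$.
\end{Theorem}

We say that we are in the {\it local case} if $p=2$, or $p=\infty$, or $A$ is a differential operator. In this case the $o$-bound has a quantitative form.

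\begin{Theorem}\label{T4}
In the local case, let $f=A^{-1}\mu\in A_1(\D)$. Suppose that for some $a\in(0,d]$ the support of $\mu$ can be covered by $O(\ell^{-a})$ balls of radius $\ell$ as $\ell\to0$. Then
$$
\|f_m\|=O\big(m^{-1/q-(s-d/q)/a}\big).
$$
If the support consists of $n$ points, then $\|f_m\|\le C\|\mu\|e^{-cm/n}$.
\end{Theorem}

In a Hilbert space the nodes may be restricted to any compact set, for example to a domain with boundary.

\begin{Theorem}\label{T5}
Let $p=2$, let $\Omega\subset M$ be compact, and let $f=A^{-1}\mu$, where $\mu$ is supported in $\Omega$ and $\|\mu\|\le1$. Then the WCGA with respect to $\{\pm g_y:y\in\Omega\}$ satisfies (\ref{I2}). Its error is $o(m^{-s/d})$ if and only if $\mu$ is singular.
\end{Theorem}

\begin{Remark}\rm
For $p=2$ only the inner products $\<g_y,g_z\>$ matter. This gives two more examples.

(a) Consider the neurons $x\mapsto|x\cdot y|$ in $L_2(S^d)$, that is, ReLU neurons modulo linear functions. On spherical harmonics of even degree $k$, the operator $T$ with kernel $|x\cdot y|$ has eigenvalues of modulus $c_d|\Gamma(\frac{k-1}2)|/\Gamma(\frac{k+d+2}2)$ (see \cite{Ba}, Appendix D). By the functional calculus \cite{Str}, $A:=|T|^{-1}$ is elliptic of order $(d+3)/2$ on the projective space. Hence the greedy error is $o(m^{-1/2-3/(2d)})$ exactly when the even measure representing $f$ is singular.

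(b) Let $K$ be the kernel on $\mathbb R^d$ with $\widehat K(\xi)=(1+|\xi|^2)^{-s}$, $s>d/2$. Let $K_R$ be its smooth even truncation at radius $R$. Then $K-K_R\to0$ in the Schwartz space, so $\widehat K_R$ is a positive elliptic symbol for large $R$. Taking $A:=\widehat K_R(D)^{-1/2}$ on a large torus, we see that Theorem \ref{T5} covers $f$-greedy interpolation with $K$, in the native norm, on every compact subset of $\mathbb R^d$.
\end{Remark}

Let us comment on earlier work. For $p=2$ the class bound $Cm^{-s/d}$ follows from the entropy theorem of Siegel and Xu \cite{SX}; see also \cite{LS,SWH,GKQ}. Entropy bounds for the Chebyshev algorithm in Banach spaces are studied in \cite{Li,CGA}. Bounds of this kind depend on $f\in A_1(\D)$ only through its norm, so they do not distinguish singular measures from other ones. A uniform norm version of the WCGA was applied to rational approximation in \cite{AHWX}. The Lebesgue-type inequalities of \cite{T14} assume uniform smoothness and an incoherence-type condition, and neither holds in Theorem \ref{T3}. Direct theorems for best approximation by fundamental solutions are in \cite{DR}.

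Our main step is to show that every new node is separated from the previous ones at a scale determined by the local mass of $\mu$. We obtain this from a Caccioppoli inequality for the function $y\mapsto F_m(g_y)$, using the classical iteration over nested balls (see \cite{Gi}). Separation has also been used for greedy energy points, see \cite{BKMS}. Our way of counting nodes follows the adaptive partitions of Birman and Solomyak \cite{BS}. The gain for singular measures in such partitions goes back to Borzov \cite{Bo}. We do not treat $p=1$, or neural network dictionaries on bounded domains, which are not elliptic.

\section{Upper bounds in greedy approximation of individual elements}
\label{U}

We write $|x-y|$ for the geodesic distance, $B(x,\ell)$ for the open ball, and $|E|$ for the volume. The norm of $X'$ is denoted by $\|\cdot\|_q$. For $q=1$ an element $F\in X'$ is a measure, and $|F|^q$ means its variation. Put $Y:=A^{-1}X'$. Functions in $Y$ are continuous, $Y$ is stable under multiplication by smooth functions, and
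\be\label{U1}
\<A^{-1}\mu,Aw\>=\int w\,d\mu,\qquad w\in Y.
\ee
These facts and the other properties of $A$ that we use are collected in Section \ref{E}.

Fix $\ell_0\le1$ smaller than a quarter of the injectivity radius. We call the numbers $2^{-i}\ell_0$, $i\ge0$, {\it dyadic}. Fix a smooth nonincreasing function $\phi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1/4,\infty)$. Let $\al:=sq-d>0$. For $0<\ell\le\ell_0$ set
$$
\chi_{x,\ell}(y):=\phi(|x-y|/\ell-1),\qquad \omega_{x,\ell}(y):=(1+|x-y|/\ell)^{-d-s},
$$
$$
J_0(x,\ell):=\ell^\al|\mu|(B(x,2\ell)),\qquad J(x,\ell):=\ell^\al\int\omega_{x,\ell}\,d|\mu| .
$$
Then $J_0\le CJ$. As long as $f_m\ne0$, put
$$
u_m(y):=F_m(g_y),\qquad e_m:=\|f_m\|,\qquad \e_m:=\|u_m\|_\infty,\qquad \la_m:=e_m\e_m^{q-1}.
$$
We have $Au_m=F_m$, so $\e_m>0$. By the definition of the algorithm,
\be\label{U2}
u_m(x_1)=\dots=u_m(x_m)=0,\qquad |u_m(x_{m+1})|\ge t\e_m .
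\ee
In particular, the nodes are distinct.

In the next two lemmas we assume that
\be\label{U3}
f=A^{-1}\mu+h,\quad\text{where either } h=0,\ \text{ or } p=\infty \text{ and } \|h\|\le\theta e_m .
\ee
Here $\mu$ is any finite signed measure and $0\le\theta<1$. The constants may depend on $\theta$. The case $h\ne0$ is needed only in Section \ref{C}.

\begin{Lemma}\label{UL1}
Assume (\ref{U3}). Let $x\in M$, $\ell\le\ell_0$ and $\Theta:=\e_m\ell^{-\al/q}$. Then
\be\label{U4}
\|A(\chi_{x,\ell}u_m)\|_q^q+\int\omega_{x,\ell}|F_m|^q\le C\Theta^q\big(1+J(x,\ell)/\la_m\big).
\ee
In the local case the first term on the left is at most $C\Theta^q(1+J_0(x,\ell)/\la_m)$.
\end{Lemma}

\begin{proof}
We omit the index $m$ in $u,F,e,\e,\la$. Put
$$
\psi:=(f_m-h)/e,\qquad W(x):=\int\omega_{x,\ell}|F|^q\le1 .
$$
Since $F$ is norming, $f_mF=e|F|^q$. For $p<\infty$ we have $|\psi|^p=|F|^q$, and for $p=\infty$ we have $|\psi|\le2$.

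Let $\chi\ge0$ be smooth. The function $\chi u$ vanishes at $x_1,\dots,x_m$. Hence (\ref{U1}) gives $\<G_m,A(\chi u)\>=0$ (with $G_0:=0$), and so $e\<\psi,A(\chi u)\>=\int\chi u\,d\mu$. Writing $A(\chi u)=\chi F+[A,\chi]u$, we obtain
\be\label{U5}
(1-\theta)\int\chi|F|^q\le\frac\e e\int\chi\,d|\mu|+|\<\psi,[A,\chi]u\>| .
\ee
Note that $\e/e=\Theta^q\ell^\al/\la$.

We apply (\ref{U5}) to the functions
$$
\chi_j(y):=\phi\big(2^j(|x-y|/\ell-2)+1\big),\qquad j\ge0 .
$$
They are supported in $B(x,2\ell)$, they satisfy $|\nabla^k\chi_j|\le C_k(2^j/\ell)^k$, and $\chi_0=\chi_{x,\ell}$. The supports of $\chi_j$ and $1-\chi_{j+1}$ are at least $2^{-j-2}\ell$ apart. Denote
$$
I_j:=\int\chi_j|F|^q,\qquad y_j:=\|A(\chi_ju)\|_q,\qquad \kappa_j:=\|[A,\chi_j]u\|_q .
$$
We have
$$
[A,\chi_j]u=[A,\chi_j](\chi_{j+1}u)-\chi_jA((1-\chi_{j+1})u).
$$
Estimate the first term by Lemma \ref{EL2} at the scale $2^{-j}\ell$, and the second by the kernel bound (\ref{E1}). Since $|u|\le\e$, for every $\eta>0$ we get
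\be\label{U6}
\kappa_j\le\eta y_{j+1}+C_\eta2^{js}\Theta .
\ee
Also, $y_j\le I_j^{1/q}+\kappa_j$.

Next, consider
$$
w_j:=(1-\chi_{j+1})[A,\chi_j]u=(1-\chi_{j+1})A(\chi_ju).
$$
By (\ref{E1}) this function is smooth, and
\be\label{U7}
|\nabla^kw_j|\le C_k\,\e\,(2^j/\ell)^{s+k}\omega_{x,\ell},\qquad k\ge0.
\ee
Since $\|\chi_{j+1}\psi\|_p\le2I_{j+1}^{1/p}$, inequality (\ref{U5}) yields
\be\label{U8}
I_j\le C\Big(\Theta^qJ_0(x,\ell)/\la+I_{j+1}^{1/p}\kappa_j+|\<\psi,w_j\>|\Big).
\ee
By (\ref{U7}) and H\"older's inequality,
\be\label{U9}
|\<\psi,w_j\>|\le C2^{jsq}R\qquad\text{with}\quad R=\Theta W(x)^{1/p}.
\ee
In the local case (\ref{U9}) also holds with $R=\Theta^q$. For $p=\infty$ this is the same bound. For a differential operator, $w_j=0$. For $p=2$ we have $\psi=Au$, so (\ref{U7}) and (\ref{E2}) give
$$
|\<\psi,w_j\>|=|\<u,Aw_j\>|\le\e\|Aw_j\|_1\le C2^{2js}\Theta^2 .
$$

Put $z_j:=I_j+y_j^q$ and $Z:=\Theta^q(1+J_0(x,\ell)/\la)+R$. In (\ref{U8}) use Young's inequality $I_{j+1}^{1/p}\kappa_j\le\eta'I_{j+1}+C_{\eta'}\kappa_j^q$, and then use (\ref{U6}). Choosing first $\eta'$ and then $\eta$ small enough, we arrive at
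$$
z_j\le2^{-sq-1}z_{j+1}+C2^{jsq}Z .
$$
Lemma \ref{EL2}, applied to $u$ itself, shows that $z_j=O(2^{jsq})$ for fixed $u$ and $\ell$. Therefore iteration gives $z_0\le CZ$. In particular,
\be\label{U10}
\|A(\chi_{x,\ell}u)\|_q^q+\int_{B(x,\ell)}|F|^q\le C\Theta^q\big(1+J_0(x,\ell)/\la\big)+CR .
\ee
This proves the statement about the local case.

In all cases (\ref{U10}) holds at every center $x'$ with $R=\Theta W(x')^{1/p}$. Integrate it against $\ell^{-d}\omega_{x,\ell}(x')\,dx'$. The integral of the second term on the left is at least $cW(x)$. On the right we use (\ref{E6}) and H\"older's inequality, and obtain
$$
W(x)\le C\Theta^q\big(1+J(x,\ell)/\la\big)+C\Theta W(x)^{1/p}.
$$
Young's inequality absorbs the last term. Substituting the resulting bound into (\ref{U10}) gives (\ref{U4}).
\end{proof}

\begin{Lemma}\label{UL2}
Assume (\ref{U3}) and let $\ell\le\ell_0$. Suppose that $J(x_{m+1},\ell)\le\la_m$, or that we are in the local case and $J_0(x_{m+1},\ell)\le\la_m$. Then
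$$
|x_{m+1}-x_k|\ge c\ell,\qquad k=1,\dots,m.
$$
\end{Lemma}

\begin{proof}
Let $v:=\chi_{x_{m+1},\ell}\,u_m$. Then $\|v\|_\infty\le\e_m$, and $\|Av\|_q\le C\e_m\ell^{-\al/q}$ by Lemma \ref{UL1}. From (\ref{U2}) and (\ref{E4}) we get
$$
t\e_m\le|v(x_{m+1})-v(x_k)|\le C\e_m\big(|x_{m+1}-x_k|/\ell\big)^{\vartheta\al/q}.\qedhere
$$
\end{proof}

We now count the nodes. For $\la>0$ and $0<\delta\le\ell_0$ denote
$$
P_\la:=\{x_{m+1}:\ \la_m\ge\la\},\qquad H_\delta(x):=\sup_{\ell\le\delta}\ell^{-sq}J(x,\ell).
$$
Let $K_\delta$ be the closed $\delta$-neighborhood of a set $K$.

\begin{Lemma}\label{UL3}
Let $f=A^{-1}\mu$. Then $\#P_\la\le C+C(\|\mu\|/\la)^\ga$, and for every compact $K\subset M$
\be\label{U11}
\limsup_{\la\to0}\la^\ga\,\#(P_\la\cap K)\le C\int_K|\rho|^\ga dx .
\ee
\end{Lemma}

\begin{proof}
Assign to each $x\in P_\la$ the largest dyadic $\ell$ with $J(x,\ell)\le\la$, and call it the scale of $x$. By Lemma \ref{UL2}, nodes of the same scale $\ell$ are $c\ell$-separated. Thus at most $C\delta^{-d}$ nodes have scale at least $\delta$.

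If $x$ has scale $\ell<\delta$, then $J(x,2\ell)>\la$, and hence $J(y,\ell)>c\la$ for all $y\in B(x,\ell)$. By separation, the number of nodes of scale $\ell$ in $K$ is therefore at most
$$
C\ell^{-d}\,\big|\{y\in K_\delta:\ \ell^{sq}H_\delta(y)>c\la\}\big| .
$$
Summing the geometric series in $\ell$ under the integral sign, we find
$$
\#(P_\la\cap K)\le C\delta^{-d}+C\la^{-\ga}\int_{K_\delta}H_\delta^\ga\,dy .
$$
Both assertions now follow from (\ref{E7}). For the first take $\delta=\ell_0$. For the second let $\la\to0$ and then $\delta\to0$.
\end{proof}

{\bf Proof of the upper bounds in Theorem \ref{T1}.} Suppose that $f_m\ne0$, and put $\la_m^*:=\min_{k<m}\la_k$. By (\ref{U1}),
$$
e_k=F_k(f)=\int u_k\,d\mu\le\e_k\|\mu\| .
$$
Hence $e_k^q\le\la_k\|\mu\|^{q-1}$. Since the $e_k$ do not increase,
\be\label{U12}
\|f_m\|\le\|\mu\|^{1/p}(\la_m^*)^{1/q},\qquad\text{while}\qquad\{x_1,\dots,x_m\}\subset P_{\la_m^*}.
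\ee
Lemma \ref{UL3} gives $\la_m^*\le C\|\mu\|m^{-1/\ga}$ for $m\ge C$. As $1/(\ga q)=s/d$, this proves $\|f_m\|\le C\|\mu\|m^{-s/d}$; for $m<C$ that bound is trivial. If the algorithm does not stop, then $\la_m^*\to0$, and (\ref{U11}) with $K=M$ gives
$$
\limsup_{m\to\infty}m^{1/\ga}\la_m^*\le C\|\rho\|_\ga .
$$
Together with (\ref{U12}) this proves (\ref{I2}). \qed

\medskip
{\bf Proof of Theorem \ref{T4}.} Define the scale of $x\in P_\la$ as above, with $J_0$ in place of $J$. Let $N(\ell)$ be the least number of balls of radius $\ell$ covering the support of $\mu$. The nodes of scale $\ell<\ell_0$ are $c\ell$-separated, and each of them satisfies $|\mu|(B(x,4\ell))>\la(2\ell)^{-\al}$. Therefore
$$
\#P_\la\le C+C\sum_{\ell\ {\rm dyadic}}\min\big\{N(\ell),\ \ell^\al\|\mu\|/\la\big\}.
$$
If $N(\ell)=O(\ell^{-a})$, the sum is $O(\la^{-a/(a+\al)})$, and so $\la_m^*=O(m^{-1-\al/a})$. If $N(\ell)\le n$, we get $m\le Cn\ln(2+\|\mu\|/\la_m^*)$. In both cases (\ref{U12}) and the trivial bound $\|f_m\|\le C\|\mu\|$ complete the proof. \qed

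\section{Lower bounds in greedy approximation of individual elements}
\label{L}

In this section $f=A^{-1}\mu$ and $\rho\ne0$, so the algorithm does not stop. We call $x$ a {\it Lebesgue point} if
$$
|\mu-\rho(x)\,dy|(B(x,\ell))=o(\ell^d)\qquad\text{as }\ell\to0 .
$$
Almost every point has this property. We first show that the nodes leave no large holes.

\begin{Lemma}\label{LL1}
Let $x$ be a Lebesgue point with $\rho(x)\ne0$. For all sufficiently large $m$,
$$
\min_{k\le m}|x-x_k|\le C\big(\la_m^*/|\rho(x)|\big)^{1/(sq)} .
$$
\end{Lemma}

\begin{proof}
Take $k<m$ with $\la_k=\la_m^*$. Suppose that $B(x,2\ell)$ contains none of $x_1,\dots,x_m$, and let $\chi:=\chi_{x,\ell}$. Then $\int\chi\,d\mu=\<f_k,A\chi\>$ by (\ref{U1}). By (\ref{E1}) and (\ref{E2}) we have $|A\chi|\le C\ell^{-s}\omega_{x,\ell}$. H\"older's inequality and Lemma \ref{UL1} give
$$
\ell^\al\Big|\int\chi\,d\mu\Big|\le C\ell^{\al/p}e_k\Big(\int\omega_{x,\ell}|F_k|^q\Big)^{1/p}\le C\la_k\big(1+J(x,\ell)/\la_k\big)^{1/p}.
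$$
Let $\ell$ be below a threshold depending on $x$ and $\mu$, but not on $m$. Then the left side is at least $c|\rho(x)|\ell^{sq}$, and $J(x,\ell)\le C|\rho(x)|\ell^{sq}$ by Lemma \ref{EL3}. So $\xi:=|\rho(x)|\ell^{sq}/\la_m^*$ satisfies $\xi\le C(1+\xi)^{1/p}$. Since $p>1$, this forces $\xi\le C_1$ for a constant $C_1$.

Choose $\ell$ with $\xi=2C_1$. It is below the threshold for large $m$, because $\la_m^*\to0$. Hence $B(x,2\ell)$ contains one of the nodes.
\end{proof}

{\bf Proof of (\ref{I4}).} The measures $\nu_m:=(\la_m^*)^\ga\sum_{k\le m}\delta_{x_k}$ have bounded mass. Let $\nu$ be a weak limit point, and let $K$ be compact. Apply (\ref{U11}) and (\ref{U12}) to $K_\delta$, and let $\delta\to0$. This gives $\nu(K)\le C\int_K|\rho|^\ga dx$.

Suppose now that $|\rho|\ge a>0$ on $K$. By Lemma \ref{LL1}, the balls of radius $C(\la_m^*/a)^{1/(sq)}$ around $x_1,\dots,x_m$ cover $K$ up to a set of measure $o(1)$. Each of them has volume at most $C(\la_m^*/a)^\ga$. Therefore $\liminf\nu_m(K_\delta)\ge ca^\ga|K|$ for every $\delta>0$, and so $\nu(K)\ge ca^\ga|K|$.

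Applying this on the sets $\{2^i\le|\rho|<2^{i+1}\}$ and using inner regularity, we conclude that
$$
c|\rho|^\ga dx\le\nu\le C|\rho|^\ga dx .
$$
Every limit point of $m^{-1}\sum_{k\le m}\delta_{x_k}$ equals $\nu/\nu(M)$ for some such $\nu$. \qed

\medskip
The next lemma applies to arbitrary centers. Its proof is the standard construction with bump functions.

\begin{Lemma}\label{LL2}
Let $Z_m\subset M$ and $\#Z_m\le m$. Suppose that $m^{-1}\sum_{y\in Z_m}\delta_y$ converges weakly along a subsequence to a measure $\nu$, and let $n$ be the density of the absolutely continuous part of $\nu$. Then along this subsequence, for every $a>0$,
$$
\liminf m^{s/d}\dist\big(f,\spn\{g_y:y\in Z_m\}\big)\ge c\,\big\|\rho\,(n+a)^{-s/d}\big\|_p .
$$
\end{Lemma}

\begin{proof}
Put $Q:=|\rho|(n+a)^{-s/d}$ and fix a small constant $\eta$. For almost every $x$ with $\rho(x)\ne0$, all small closed balls $B$ centered at $x$ satisfy
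\be\label{L1}
|\mu-\rho(x)\,dy|(B)\le\eta|\rho(x)||B|,\qquad\nu(B)<(n(x)+a)|B| .
\ee
For large $m$ such a ball contains at most $m(n(x)+a)|B|$ points of $Z_m$. Put $\ell:=c_1(m(n(x)+a))^{-1/d}$. The concentric ball of half the radius contains at least $c|B|\ell^{-d}$ disjoint balls $B(y,2\ell)$. If $c_1$ is small, at least half of them miss $Z_m$. Let $w$ be the sum of the functions $\chi_{y,\ell}$ over those that miss $Z_m$, multiplied by the sign of $\rho(x)$.

Then $w=0$ on $Z_m$. For small $\eta$, (\ref{L1}) and (\ref{E2}) give
$$
\int w\,d\mu\ge c|\rho(x)||B|,\qquad\|Aw\|_q\le C\ell^{-s}|B|^{1/q}.
$$
By (\ref{E1}), $Aw$ is bounded outside $B$ uniformly in $m$.

Take finitely many disjoint balls $B_i$ of this kind, with centers $z_i$, and fix numbers $b_i>0$. With the corresponding $\ell_i$ and $w_i$, the function $V:=\sum b_i\ell_i^sw_i$ vanishes on $Z_m$ and satisfies
$$
m^{s/d}\int V\,d\mu\ge c\sum b_iQ(z_i)|B_i|,\qquad\|AV\|_q\le C\Big(\sum b_i^q|B_i|\Big)^{1/q}+o(1).
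$$
By (\ref{U1}), the distance in the lemma is at least $\int V\,d\mu/\|AV\|_q$. For $p=\infty$ a single ball gives the lower bound $cQ(z_1)$, which suffices. For $p<\infty$, optimizing the $b_i$ gives the lower bound $c(\sum Q(z_i)^p|B_i|)^{1/p}$.

Given $R>0$, Lebesgue's differentiation theorem allows us to require in addition that $\int_{B_i}\min(Q,R)^p\le2Q(z_i)^p|B_i|$. By Vitali's theorem, finitely many disjoint balls with these properties cover $\{\rho\ne0\}$ up to a set of arbitrarily small measure. It remains to let $R\to\infty$.
\end{proof}

{\bf Proof of (\ref{I3}).} Take $Z_m=\{x_1,\dots,x_m\}$. Choose a subsequence that realizes the lower limit and along which the empirical measures converge. By (\ref{I4}) and the identity $\ga s/d=1/q$,
$$
|\rho|\,n^{-s/d}\ge c|\rho|^{1/p}\|\rho\|_\ga^{1/q}\qquad\text{a.e. on }\{\rho\ne0\}.
$$
Apply Lemma \ref{LL2} and let $a\to0$. Theorem \ref{T1} is proved. \qed

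\medskip
We can also take $Z_m$ to be the centers of an $m$-term approximant with error at most $\sigma_m(f)+2^{-m}$. Since $\int n\le1$, Lemma \ref{LL2} and H\"older's inequality yield
\be\label{L2}
\liminf_{m\to\infty}m^{s/d}\sigma_m(f)\ge c\|\rho\|_\tau,\qquad\frac1\tau:=\frac1p+\frac sd .
\ee

{\bf Proof of Theorem \ref{T2}.} For $p=\infty$ we have $\tau=\ga$, so the claim follows from (\ref{I2}) and (\ref{L2}).

Let $p<\infty$. By homogeneity we may ignore the condition $\|\mu\|\le1$. Take $a\in(0,1)$, a ball $B$, and $\mu=\rho\,dx$ with $\rho:=a+|B|^{-1}{\bf 1}_B$. Approximate the two summands separately, with $\lfloor m/2\rfloor$ terms each. By (\ref{I2}),
$$
\limsup_{m\to\infty}m^{s/d}\sigma_m(f)\le C\big(a+|B|^{(1/\ga-1)/q}\big)\le2Ca,
$$
provided $B$ is small enough. On the other hand, $\|\rho\|_1\ge1$ and $\|\rho\|_\ga\ge ca$. So (\ref{I3}) gives $\liminf m^{s/d}\|f_m\|\ge ca^{1/q}$. The lower limit of the ratio is thus at least $ca^{-1/p}$, which tends to infinity as $a\to0$. \qed

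\section{Lebesgue-type bounds in the uniform norm}
\label{C}

{\bf Proof of Theorem \ref{T3}.} Here $q=1$, $\al=s-d$ and $\la_k=e_k$. Suppose that $e_m>(1+\eta)\delta$, so that the same holds for all $e_k$ with $k\le m$. We must bound $m$. Put $\theta:=(1+\eta/2)/(1+\eta)$. We apply Lemma \ref{UL2} with two different decompositions (\ref{U3}).

First, there is a measure $\mu$, supported on a set $Z$ of at most $n$ points, with $\|f-A^{-1}\mu\|\le(1+\eta/2)\delta\le\theta e_k$. For this measure $J_0(x,\ell)=0$ whenever
\be\label{C1}
B(x,2\ell)\cap Z=\emptyset .
\ee
Second, take the decomposition (\ref{E5}) at the scale $\ell$. Then both $\|h\|$ and $J_0(x,\ell)$ are at most $C\ell^\beta\|f\|_{C^\beta}$. Hence both are at most $\delta$ whenever
\be\label{C2}
\ell\le\ell_*:=\min\big\{\ell_0,\ c(\delta/\|f\|_{C^\beta})^{1/\beta}\big\}.
\ee

Assign to each of $x_1,\dots,x_m$ the largest dyadic $\ell$ for which (\ref{C1}) or (\ref{C2}) holds. All these scales exceed $\ell_*/2$. By Lemma \ref{UL2}, nodes of the same scale $\ell$ are $c\ell$-separated. If $\ell<\ell_0$, they also lie within distance $4\ell$ of $Z$. So there are at most $C\min(\ell^{-d},n)$ nodes of scale $\ell$, and
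$$
m\le C\sum_{\ell\ {\rm dyadic},\ \ell>\ell_*/2}\min(\ell^{-d},n)\le Cn\ln\big(2+n^{-1/d}/\ell_*\big).
$$
Substituting the value of $\ell_*$ proves the theorem. \qed

\section{A posteriori bounds in Hilbert spaces}
\label{H}

In the setting of Theorem \ref{T5} the greedy step controls $u_m$ only on $\Omega$, and Lemma \ref{UL2} is not available. Instead we localize the {\it a posteriori} information contained in the numbers $v_k$ from (\ref{I1}). We use Macaev's theorem (see \cite{GK}, Chapter III, \S6): if an operator belongs to a Schatten class $S_r$, $1<r<\infty$, then so does the strictly upper triangular part of its matrix in any orthonormal basis.

Assume that the algorithm does not stop. In this section
$$
\la_m:=\max_{y\in\Omega}|\<f_m,g_y\>|,\qquad\text{so that}\qquad\|f_m\|^2=\<f_m,f\>\le\la_m\|\mu\|.
$$
Let $\{b_k\}$ be the Gram--Schmidt orthonormalization of $\{\varphi_k\}$, and let $c_k:=\<f,b_k\>$. By (\ref{I1}) we have $f_m\to0$. Hence
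\be\label{H1}
f_m=\sum_{k>m}c_kb_k,\qquad|c_k|=|\<f_{k-1},\varphi_k\>|/v_k\ge t\la_{k-1}/v_k .
\ee

\begin{Lemma}\label{HL1}
For every real $\chi\in C^\infty(M)$, as $m\to\infty$,
$$
\sum_{k>m}\chi(x_k)c_k^2=\int\chi(y)\<f_m,g_y\>\,d\mu(y)+o(\|f_m\|^2).
$$
\end{Lemma}

\begin{proof}
The operator $T:=A^{-1}\chi A$ is bounded on $L_2$, and $Tg_y=\chi(y)g_y$. Hence $T\Phi_k\subset\Phi_k$. So the matrix $(\<Tb_k,b_j\>)_{j,k}$ is upper triangular, with diagonal entries $\chi(x_k)$. Its strictly upper triangular part coincides with that of $T-T^*$.

The operator $T-T^*$ has order $-1$ and therefore belongs to $S_{d+1}$. By Macaev's theorem, the strictly upper triangular part is compact on the closed span of $\{b_k\}$. The vectors $f_m/\|f_m\|$ tend weakly to zero by (\ref{H1}). Thus
$$
\<Tf_m,f_m\>=\sum_{k>m}\chi(x_k)c_k^2+o(\|f_m\|^2).
$$
Finally, $TG_m\in\Phi_m$ is orthogonal to $f_m$. So $\<Tf_m,f_m\>=\<Tf,f_m\>$, which is the integral in the statement.
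\end{proof}

The next lemma is a local version of the determinant estimates in \cite{SX,LS}.

\begin{Lemma}\label{HL2}
Let $0<\delta\le\ell_0$. If $N\ge N_0(\delta)$ nodes $x_k$, $k\in\Lambda$, lie in a ball $B$ of radius $\delta$, then
$$
\Big(\prod_{k\in\Lambda}v_k^2\Big)^{1/N}\le C\delta^\al N^{-\al/d}.
$$
\end{Lemma}

\begin{proof}
The product is at most the Gram determinant of $\{g_{x_k}\}_{k\in\Lambda}$. Let $a_1\ge\dots\ge a_N$ be the eigenvalues of this Gram matrix.

Cover $B$ by coordinate cubes of side $\ell\le\delta$. On each cube use Lagrange interpolation of a fixed degree greater than $\al/2$, with points $y_i$ and basis polynomials $L_i$. By (\ref{E3}) and Whitney's inequality,
$$
\Big|w(y)-\sum_iL_i(y)w(y_i)\Big|\le C\ell^{\al/2}\|Aw\|_2,\qquad w\in Y.
$$
By (\ref{U1}) this means that $\|g_y-\sum_iL_i(y)g_{y_i}\|\le C\ell^{\al/2}$.

So for every $j\ge C$ there is a subspace of dimension at most $j$ whose squared distance to each $g_y$, $y\in B$, is at most $C\delta^\al j^{-\al/d}$. Consequently $\sum_{i>j}a_i\le CN\delta^\al j^{-\al/d}$, and hence $a_j\le CN\delta^\al j^{-1-\al/d}$ for $j\ge C$. For the boundedly many remaining $j$ we use $a_j\le CN$. Multiplying these bounds and using $N!\ge(N/e)^N$ proves the lemma.
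\end{proof}

{\bf Proof of Theorem \ref{T5}.} Let $m_j$ be the first $m$ with $\la_m\le2^{-j}$. Then $m_j\to\infty$. Fix $\delta\le\ell_0$ and $x\in M$. Let $N_j$ be the number of $k\in(m_j,m_{j+1}]$ with $x_k\in B(x,\delta)$. For these $k$ we have $\la_{k-1}>2^{-j-1}$.

Suppose that $N_j\ge N_0(\delta)$. We bound the sum below from the left by (\ref{H1}), the arithmetic--geometric mean inequality and Lemma \ref{HL2}, and from the right by Lemma \ref{HL1}:
$$
c\,4^{-j}\delta^{-\al}N_j^{1+\al/d}\le\sum_{k>m_j}\chi_{x,\delta}(x_k)c_k^2\le2^{-j}\big(|\mu|(B(x,2\delta))+o(1)\big).
$$
Since $1+\al/d=1/\ga$, it follows that $\limsup_j2^{-j\ga}N_j\le CJ_0(x,\delta)^\ga$. Sum this over a maximal $\delta$-separated set of points $x$, and then sum the geometric series in $j$. We obtain
$$
\limsup_{j\to\infty}2^{-j\ga}m_j\le C\sum_xJ_0(x,\delta)^\ga\le C\int_MH_\delta^\ga\,dy .
$$
Letting $\delta\to0$ and using (\ref{E7}), we may replace the right side by $C\|\rho\|_\ga^\ga$. For $m_j\le m<m_{j+1}$ we have $\|f_m\|^2\le2^{-j}\|\mu\|$, and (\ref{I2}) follows. This gives the $o$-bound for singular $\mu$. The converse follows from (\ref{L2}), because $\|f_m\|\ge\sigma_m(f)$. \qed

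\section{Technical lemmas}
\label{E}

We rely on two standard facts. First, the kernel of $A$ is smooth off the diagonal and satisfies (see \cite{St}, Chapter VI, \S4)
\be\label{E1}
|\nabla_y^kA(y,z)|\le C_k|y-z|^{-d-s-k},\qquad y\ne z .
\ee
Second, an operator with symbol in $S^a_{1,0}$ maps the Besov space $B^\sigma_{r,b}$ into $B^{\sigma-a}_{r,b}$ for all $\sigma\in\mathbb R$ and $1\le r,b\le\infty$. Its norm is bounded by finitely many seminorms of the symbol (see \cite{Tr}, Chapters 6 and 7). This applies to $A$, and to $A^{-1}$, which has order $-s$.

Since $s>d/q$, the map $y\mapsto\delta_y$ is continuous into $B^{-s}_{p,1}$. Hence $y\mapsto g_y$ is continuous into $B^0_{p,1}\subset X$. It follows that $A^{-1}\mu=\int g_y\,d\mu(y)$ and that $F(g_y)=(A^{-1}F)(y)$ for $F\in X'$. This gives (\ref{U1}), the density of $\spn\D$, and the description of $A_1(\D)$ in the Introduction.

\begin{Lemma}\label{EL1}
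{\rm(a)} For smooth $w$, $1\le r\le\infty$ and a fixed integer $k>s$,
\be\label{E2}
\|Aw\|_r\le C\|w\|_r^{1-s/k}\|w\|_{W^k_r}^{s/k}.
\ee
{\rm(b)} Fix $\vartheta\in(0,1)$ with $\vartheta\al/q<1$. For $v\in Y$,
\be\label{E3}
\|v\|_{B^s_{q,\infty}}+\|v\|_{B^{\al/q}_{\infty,\infty}}\le C\|Av\|_q,
\ee
\be\label{E4}
|v(x)-v(y)|\le C|x-y|^{\vartheta\al/q}\,\|v\|_\infty^{1-\vartheta}\|Av\|_q^\vartheta .
\ee
{\rm(c)} Let $p=\infty$, $f\in C^\beta(M)$, $0<\beta<1$ and $\ell\le\ell_0$. Then $f=A^{-1}\zeta+h$ with a bounded function $\zeta$ and
\be\label{E5}
\|h\|_\infty+\ell^s\|\zeta\|_\infty\le C_\beta\,\ell^\beta\|f\|_{C^\beta}.
\ee
\end{Lemma}

\begin{proof}
(a) The operator $A$ maps $B^s_{r,1}=(L_r,W^k_r)_{s/k,1}$ into $B^0_{r,1}\subset L_r$.

(b) We have $X'\subset B^0_{q,\infty}$, also when $X'$ is the space of measures, and $B^s_{q,\infty}\subset B^{s-d/q}_{\infty,\infty}$. This proves (\ref{E3}). Interpolation between $L_\infty$ and $B^{\al/q}_{\infty,\infty}$ gives (\ref{E4}).

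(c) A Littlewood--Paley decomposition in charts gives $f=\sum_{i\ge0}w_i$ with $\|w_i\|_{W^k_\infty}\le C_k2^{i(k-\beta)}\|f\|_{C^\beta}$ for $k\ge0$. Let $\zeta$ be the sum of the $Aw_i$ with $2^{-i}\ge\ell$, and let $h$ be the sum of the other $w_i$. Now use (\ref{E2}) and $\beta<s$.
\end{proof}

\begin{Lemma}\label{EL2}
Let $\ell\le\ell_0$, and let $|\nabla^k\chi|\le C_k\ell^{-k}$ for all $k\ge0$. Then for every $\eta>0$ and $v\in Y$,
$$
\|[A,\chi]v\|_{L_q}\le\eta\|Av\|_q+C_\eta\ell^{-s}\|v\|_q,
$$
where $C_\eta$ depends only on $\eta,M,A,q$ and the constants $C_k$.
\end{Lemma}

\begin{proof}
By a fixed partition of unity, $A$ is the sum of a smoothing operator and finitely many operators with kernels compactly supported in coordinate charts. The smoothing part contributes at most $C\|v\|_q$. It therefore suffices to treat an operator $a(x,D)$ on $\mathbb R^d$, with $\chi$ and $v$ multiplied by a fixed cutoff.

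Dilate by $\ell$. Put $\tilde\chi:=\chi(\ell\,\cdot)$, $\tilde v:=v(\ell\,\cdot)$ and $\tilde a(x,\xi):=\ell^sa(\ell x,\xi/\ell)$. Uniformly in $\ell$, the derivatives of $\tilde\chi$ are bounded and
$$
|\nabla_x^j\nabla_\xi^k\tilde a|\le C_{j,k}(\ell+|\xi|)^{s-k}.
$$
Split $\tilde a=a_0+a_1$ by a smooth cutoff in $\xi$, with $a_0$ supported in $|\xi|\le2$ and $a_1$ in $|\xi|\ge1$.

Decompose $a_0$ into pieces supported where $\ell+|\xi|\asymp2^{-i}$, $i\ge0$. The kernel of the $i$th piece is bounded by $C2^{-i(s+d)}(1+2^{-i}|x-y|)^{-d-1}$. Thus $a_0(x,D)$, and with it $[a_0(x,D),\tilde\chi]$, is uniformly bounded on $L_q$.

The symbols $a_1$ form a bounded set in $S^s_{1,0}$. Hence the symbols of $[a_1(x,D),\tilde\chi]$ form a bounded set in $S^{s-1}_{1,0}$. For every $\eta'>0$ we obtain
$$
\|[\tilde a(x,D),\tilde\chi]\tilde v\|_{L_q}\le C\|\tilde v\|_{B^{s-1}_{q,1}}+C\|\tilde v\|_q\le\eta'\|\tilde v\|_{B^s_{q,\infty}}+C_{\eta'}\|\tilde v\|_q .
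$$
Finally, $\|\tilde v\|_{B^s_{q,\infty}}\le C\ell^{-d/q}(\ell^s\|v\|_{B^s_{q,\infty}}+\|v\|_q)$. Undoing the dilation and using (\ref{E3}) completes the proof.
\end{proof}

\begin{Lemma}\label{EL3}
For $\ell\le\ell_0$,
\be\label{E6}
\int\omega_{x,\ell}(z)\,dz\le C\ell^d,\qquad\int\omega_{x,\ell}(z)\,\omega_{z,\ell}(y)\,dz\le C\ell^d\omega_{x,\ell}(y).
\ee
At every Lebesgue point of $\mu$ we have $\lim_{\delta\to0}H_\delta(x)\le C|\rho(x)|$. Moreover, for compact $K$,
\be\label{E7}
\int_MH_{\ell_0}^\ga\,dx\le C\|\mu\|^\ga,\qquad\lim_{\delta\to0}\int_{K_\delta}H_\delta^\ga\,dx\le C\int_K|\rho|^\ga dx .
\ee
\end{Lemma}

\begin{proof}
The first bound in (\ref{E6}) follows by summing over dyadic annuli. The second follows from the first, since one of $|x-z|$ and $|z-y|$ is at least $|x-y|/2$. Next,
$$
\ell^{-sq}J(x,\ell)\le C\sum_{i\ge0}2^{-is}(2^i\ell)^{-d}|\mu|(B(x,2^i\ell)).
$$
Hence $H_\delta\le C\mu^*$, where $\mu^*(x):=\sup_{r>0}r^{-d}|\mu|(B(x,r))$. At a Lebesgue point $\mu^*(x)$ is finite, and dominated convergence in the series gives the pointwise assertion.

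The weak type inequality $|\{\mu^*>a\}|\le C\|\mu\|/a$ and the condition $\ga<1$ imply the first bound in (\ref{E7}). The second follows by dominated convergence.
\end{proof}

\end{document}
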